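# ASYMPTOTICS OF THE REPEATED MEDIAN IN MULTIPLE REGRESSION

Claude

*Autonomous unpublished manuscript*

Siegel's repeated median estimates a regression coefficient by $p$ nested medians of exact fits through $p$ observations. For elliptical carriers centered at the origin, and for every $p$, its influence function is derived and asymptotic normality and bootstrap consistency are proved, with no symmetry or moment conditions on the errors. Only the innermost median contributes to the limit, and the Gaussian efficiency of each coefficient is $4/\pi^2$ in all dimensions. The same expansion is obtained in models with an intercept: for any number of carriers if the data are first centered, and for Siegel's unmodified estimator if there are two carriers and the errors are symmetric and unimodal. An example shows that the repeated median plane, unlike the repeated median slope of a line, can be inconsistent under skewed errors.

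## 1. Introduction

Let $\mathbf z_i=(\mathbf x_i,y_i)$ be i.i.d. observations from the linear model

$$y_i=\theta^T\mathbf x_i+e_i,\qquad i=1,\dots,n, \tag{1.1}$$

where $\mathbf x_i\in\mathbb R^p$ and the error $e_i$ is independent of $\mathbf x_i$, with density $f$. Any $p$ observations with linearly independent carriers are fitted exactly by one vector $\theta(\mathbf z_{i_1},\dots,\mathbf z_{i_p})$. For $\mathbf a\ne0$, the repeated median estimate of $\mathbf a^T\theta$ is

$$T_n=\operatorname*{med}_{i_1}\ \operatorname*{med}_{i_2}\cdots\operatorname*{med}_{i_p}\ \mathbf a^T\theta(\mathbf z_{i_1},\dots,\mathbf z_{i_p}), \tag{1.2}$$

where each index differs from the preceding ones. Letting $\mathbf a$ run through the coordinate vectors gives the estimator $\widehat\theta_n$ of Siegel (1982), which has asymptotic breakdown point 50% for every $p$.

A high breakdown point does not guarantee the usual rate of convergence. The least median of squares estimator of Rousseeuw (1984), for example, converges at rate $n^{-1/3}$ [Kim and Pollard (1990)]. For the slope of a straight line, Hössjer, Rousseeuw and Croux (1994), hereafter HRC, proved that the repeated median is asymptotically normal, with Gaussian efficiency $4/\pi^2$. Hössjer, Rousseeuw and Ruts (1995) treated the intercept of the line, and Adrover and Zamar (2004) the maximum bias of its slope. HRC left the asymptotics in higher dimensions as an open problem, and we know of no earlier limit distribution or rate for (1.2) with $p\ge3$.

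We solve this problem for elliptical carriers centered at the origin, a customary setting of robust regression theory [see the discussion in Berrendero and Zamar (2001)]. Let $\Sigma$ be the scatter matrix of the carriers, and put

$$\mathbf u^0=\frac{\Sigma^{-1}\mathbf a}{\mathbf a^T\Sigma^{-1}\mathbf a},\qquad \tilde x=\mathbf x^T\mathbf u^0,\qquad \lambda=f(0)E|\tilde x|.$$

For the $j$th coefficient, $\tilde x=\tilde x_j$ is the residual of the $j$th carrier after regression on the others. Our main result (Theorem 3.1) states that, for every $p$,

$$\sqrt n\,(T_n-\mathbf a^T\theta)=\frac1{\sqrt n}\sum_{i=1}^n\mathrm{IF}(\mathbf z_i)+o_p(1),\qquad \mathrm{IF}(\mathbf z)=\frac{\operatorname{sgn}(\tilde x)\operatorname{sgn}(e)}{2\lambda}, \tag{1.3}$$

where $e=y-\theta^T\mathbf x$. Hence $\sqrt n(\widehat\theta_n-\theta)$ is asymptotically normal, with covariances

$$v_{jk}=\frac{\arcsin\big(\Omega_{jk}/\sqrt{\Omega_{jj}\Omega_{kk}}\big)}{2\pi f(0)^2\,E|\tilde x_j|\,E|\tilde x_k|},\qquad \Omega=\Sigma^{-1}. \tag{1.4}$$

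One median has Gaussian efficiency $2/\pi$ and two have $(2/\pi)^2$, so one might expect $(2/\pi)^p$ in general. By (1.4), the efficiency of each coefficient is instead $4/\pi^2\approx40.5\%$ for all $p$. The two factors $2/\pi$ come from the two signs in (1.3). For unimodal errors, each coefficient also has the smallest possible maximum bias, to first order in the amount of contamination (Corollary 2.1).

The proof has two ingredients. First, the population medians can be computed exactly: if $k$ observations are held fixed, the remaining $p-k$ medians return the minimum-norm fit to those $k$ observations. Second, every median but the innermost is taken of a variable whose density is logarithmically infinite at its median. HRC discovered this singularity for the line. We show that it recurs at each level and suppresses the sampling error there.

An intercept destroys the first ingredient. Section 3 shows that (1.3) still holds, in every dimension, if the intercept is removed by centering the data. In Section 4 we prove (1.3) for Siegel's own estimator with an intercept and two carriers, using a reflection inequality in place of the exact formula. That estimator with three or more carriers is not covered. Section 5 shows that without symmetry it need not even be consistent.

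## 2. Influence functions

Let $K$ be the distribution of $\mathbf z$ and let $p\ge2$. The conditions for this section are:

(F) The density $f$ is bounded, and it is continuous and positive at 0.

(G) $\mathbf x=R\,\Sigma^{1/2}\omega$, where $\Sigma$ is positive definite, $\omega$ is uniform on the unit sphere, $R>0$ is independent of $\omega$, and $ER<\infty$.

Throughout, $c$ and $C$ are positive constants that may change from line to line. Medians may be lower, upper or midpoint medians.

We first write (1.2) as a functional of a distribution $K'$. A *history* is a sequence $\mathbf z_1,\dots,\mathbf z_k$ whose carriers span a $k$-dimensional space $V$. Put $H_p=\mathbf a^T\theta(\mathbf z_1,\dots,\mathbf z_p)$. For $k<p$, let $H_k(\mathbf z_1,\dots,\mathbf z_k)$ be the median of $H_{k+1}(\mathbf z_1,\dots,\mathbf z_k,\mathbf z)$ when $\mathbf z\sim K'$ is conditioned on $\mathbf x\notin V$. Set $T(K')=H_0$. Then $T_n=T(K_n)$ almost surely, where $K_n$ is the empirical distribution. We shall use the following property:

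$$A\supset\{\mathbf z;\ H_{k+1}>t\}\cup\{\mathbf z;\ \mathbf x\in V\}\ \text{ and }\ K'(A)<\tfrac12\quad\Longrightarrow\quad H_k\le t. \tag{2.1}$$

Let $\mathcal C$ consist of the subsets of $\mathbb R^{p+1}$ defined by Boolean combinations of at most $n_0$ polynomial inequalities of degree at most $n_0$. This is a Vapnik–Chervonenkis (VC) class, invariant under nonsingular affine maps. The sets $A$ used below belong to finitely many semialgebraic families, and we fix $n_0=n_0(p)$ so that all of them lie in $\mathcal C$. Write $\|K'-K\|=\sup_{A\in\mathcal C}|K'(A)-K(A)|$. If this is at most $\varepsilon$, it suffices in (2.1) to show that $K(A)<\frac12-\varepsilon$, and the $K$-null set $\{\mathbf x\in V\}$ can be ignored.

Finally, let $B_0=\{\tilde x(y-\theta^T\mathbf x)>0\}$, and let $\mathcal B_\eta$ consist of the double wedges

$$\{(\mathbf u^T\mathbf x)(y-\mathbf v^T\mathbf x)>0\}\quad\text{and}\quad\{(\mathbf u^T\mathbf x)(y-\mathbf v^T\mathbf x)\ge0\}$$

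with $|\mathbf u-\mathbf u^0|+|\mathbf v-\theta|\le\eta$. We have $K(B_0)=\frac12$, and $\sup_{B\in\mathcal B_\eta}K(B\triangle B_0)\to0$ as $\eta\to0$.

**THEOREM 2.1.** *Assume* (F) *and* (G). *For every $\eta>0$ there is an $\varepsilon_0>0$ such that $\|K'-K\|\le\varepsilon\le\varepsilon_0$ implies*

$$\inf_{B\in\mathcal B_\eta}(K'-K)(B)-\eta\varepsilon\ \le\ \lambda\{T(K')-\mathbf a^T\theta\}\ \le\ \sup_{B\in\mathcal B_\eta}(K'-K)(B)+\eta\varepsilon. \tag{2.2}$$

Three lemmas prepare the proof. After a linear change of coordinates, applied also to $\mathbf a$, and a rescaling of $\mathbf a$, we may take $\theta=0$, $\Sigma=I$ and $|\mathbf a|=1$. Lower bounds follow from upper bounds on replacing $\mathbf a$ by $-\mathbf a$.

For a history of length $k$, let $Q$ be the orthogonal projection onto $V^\perp$, and let $\mathbf b=Q\mathbf a$. Let $\vartheta$ be the unique vector in $V$ that fits the history, which is the minimum-norm fit. Put

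$$\Delta_k=H_k-\mathbf a^T\vartheta.$$

If $\mathbf b=0$, every completion of the history gives $H_p=\mathbf a^T\vartheta$, so $\Delta_k=0$. Otherwise define, for a new point $\mathbf z$,

$$\zeta=\frac{Q\mathbf x}{|Q\mathbf x|},\qquad \ell=\frac{y-\vartheta^T\mathbf x}{|Q\mathbf x|},\qquad U=\frac{\mathbf b^T\zeta}{|\mathbf b|}.$$

Appending $\mathbf z$ changes $\vartheta$ to $\vartheta+\ell\zeta$, and it changes $\mathbf b$ to $\mathbf b-|\mathbf b|U\zeta$, which is no longer than $\mathbf b$. Therefore

$$H_{k+1}-\mathbf a^T\vartheta=|\mathbf b|\,\ell U+\Delta_{k+1}. \tag{2.3}$$

Under $K$, the vector $\zeta$ is uniform on the unit sphere of $V^\perp$ and independent of $(y,\mathbf x-Q\mathbf x,|Q\mathbf x|)$. Thus *$U$ is symmetric and independent of $\ell$.* Also $P(|U|\le t)\le Ct$, and for $k\le p-2$ the density of $U$ is bounded below on $[-\frac12,\frac12]$.

**LEMMA 2.1.** *Under $K$, for all histories of length $k<p$ and all $0<t\le1$,*

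$$P(|\ell|\le t)\le Ct,\qquad P\{|\ell|\le t(1+|\vartheta|)\}\ge ct.$$

PROOF. Given $\mathbf x$, the density of $\ell$ is at most $R\|f\|_\infty$. This gives the first bound.

For the second, write $\ell=(e^*-\vartheta^T\omega)/|Q\omega|$ with $e^*=e/R$. The density $E[Rf(Rs)]$ of $e^*$ is bounded below for $|s|\le r_0$, for some $0<r_0\le1$. If $|\vartheta|\le r_0/2$, the event has probability at least $ct|Q\omega|$ given $\omega$, which suffices.

If $|\vartheta|>r_0/2$, put $\omega_1=\vartheta^T\omega/|\vartheta|$. Since $\vartheta\in V$, we have $|Q\omega|=(1-\omega_1^2)^{1/2}D$, where $D\in(0,1]$ is independent of $\omega_1$ and its law depends only on $k$ and $p$. The event occurs if $|e^*|\le r_0/4$ and $\big|\omega_1-e^*/|\vartheta|\big|\le tD/4$. This has probability at least $ct$, because the density of $\omega_1$ is bounded below on $[-\frac34,\frac34]$. □

**LEMMA 2.2.** *If $\|K'-K\|\le\varepsilon$ and $\varepsilon$ is small enough, then every history satisfies*

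$$|\Delta_k|\le C\varepsilon|\mathbf b|(1+|\vartheta|).$$

*In particular, $H_k=\mathbf a^T\vartheta$ when $K'=K$.*

PROOF. We have $\Delta_p=0$. Suppose the bound holds at level $k+1$ with constant $C_1$, and let $C_1\varepsilon\le1$. Put $\varrho=1+|\vartheta|$. By (2.3),

$$H_{k+1}-\mathbf a^T\vartheta\le|\mathbf b|\{\ell U+C_1\varepsilon(\varrho+|\ell|)\}.$$

This can exceed $(C_1+2L)\varepsilon|\mathbf b|\varrho$ only if $|\ell|>L\varepsilon\varrho$ and $U\operatorname{sgn}\ell>-C_1\varepsilon$. For $L\varepsilon\le1$, independence and Lemma 2.1 bound the $K$-probability of this event by $(1-cL\varepsilon)(\frac12+CC_1\varepsilon)$. For a large fixed $L$ this is less than $\frac12-\varepsilon$, and (2.1) completes the induction. □

We next show that only histories with small $\sigma=|\vartheta|+|\mathbf a-\mathbf b|$ matter. For $k<p$, let $M_k(\delta)$ be the supremum of $\Delta_k$ over histories with $\sigma\le\delta$.

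**LEMMA 2.3.** *Let $k\le p-2$, $0<\delta\le\frac16$ and $\kappa>0$. For all small enough $\varepsilon$, the inequality $\|K'-K\|\le\varepsilon$ implies*

$$M_k(\delta)\le M_{k+1}(3\delta)+\kappa\varepsilon.$$

PROOF. Put $M=M_{k+1}(3\delta)$, so that $|M|\le C\varepsilon$ by Lemma 2.2. Fix a history with $\sigma\le\delta$; then $\frac12\le|\mathbf b|\le1$. On the event $E=\{|\ell|\le\delta,\ |U|\le\delta\}$, the extended history has $\sigma\le3\delta$.

Suppose that $H_{k+1}>\mathbf a^T\vartheta+M+\kappa\varepsilon$. On $E$, (2.3) gives $\ell U>\kappa\varepsilon$. On $E^c$, (2.3) and Lemma 2.2 give $\ell U>-C\varepsilon(1+|\ell|)$. The union of these two events has $K$-probability at most

$$\tfrac12-P(E,\ 0<\ell U\le\kappa\varepsilon)+P\{E^c,\ |\ell U|\le C\varepsilon(1+|\ell|)\}. \tag{2.4}$$

The last event forces $|U|\le C\varepsilon/\delta$ if $|\ell|>\delta$, and $|\ell|\le C\varepsilon/\delta$ otherwise. Its probability is therefore at most $C\varepsilon/\delta$. By Lemma 2.1,

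$$P(E,\ 0<\ell U\le\kappa\varepsilon)\ge c\int_{\kappa\varepsilon/\delta}^{\delta}P(|\ell|\le\kappa\varepsilon/u)\,du\ge c\kappa\varepsilon\log\frac{\delta^2}{\kappa\varepsilon}.$$

Hence (2.4) is less than $\frac12-\varepsilon$ for small $\varepsilon$, uniformly in the history. Now apply (2.1). □

PROOF OF THEOREM 2.1. Consider a history of length $p-1$ with $\sigma\le\delta$, and put $\mathbf u=\mathbf b/|\mathbf b|^2$. By (2.3),

$$H_p-\mathbf a^T\vartheta=(y-\vartheta^T\mathbf x)/\mathbf u^T\mathbf x.$$

Under $K$ this variable is symmetric. Its density at $t$ is $E[|\mathbf u^T\mathbf x|f(\vartheta^T\mathbf x+t\mathbf u^T\mathbf x)]$, which tends to $\lambda$ as $(\sigma,t)\to0$ by dominated convergence. Consequently the set

$$B=\{(\mathbf u^T\mathbf x)(y-(\vartheta+t\mathbf u)^T\mathbf x)\ge0\}$$

satisfies $K(B)=\frac12-t\{\lambda+o(1)\}$.

Let $s$ be the supremum in (2.2), and take $t=(s+\eta\varepsilon/2)/\lambda=O(\varepsilon)$. If $\delta$ and $\varepsilon$ are small, then $B\in\mathcal B_\eta$ and $K'(B)\le K(B)+s<\frac12$. By (2.1), $M_{p-1}(\delta)\le t$.

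The empty history has $\sigma=0$, so $T(K')=M_0(3^{1-p}\delta)$. Applying Lemma 2.3 at the levels $k=0,\dots,p-2$ with $\kappa=\eta/(2p\lambda)$ gives (2.2). □

**COROLLARY 2.1.** *Under* (F) *and* (G), *the influence function of $T$ is given by* (1.3) *wherever $\tilde xe\ne0$. Moreover, with $K_1$ ranging over all distributions,*

$$\sup_{K_1}\big|T((1-\varepsilon)K+\varepsilon K_1)-\mathbf a^T\theta\big|=\frac{\varepsilon}{2\lambda}+o(\varepsilon).$$

*If $f$ is unimodal with mode* 0, *every regression equivariant functional for $\mathbf a^T\theta$ has maximum bias at least $\varepsilon/(2\lambda)$.*

PROOF. Here $(K'-K)(B)=\varepsilon\{K_1(B)-K(B)\}$. If $K_1$ is a point mass off the boundary of $B_0$, then $K_1(B)=K_1(B_0)$ on $\mathcal B_\eta$ for small $\eta$. The first two claims follow from (2.2) on letting $\eta\to0$.

The last claim is the two-point bound of He and Simpson (1993). The models with parameters $\theta$ and $\theta+(\varepsilon/\lambda)\mathbf u^0$ are within total variation distance $\varepsilon$, so their contamination neighborhoods intersect. Their values of $\mathbf a^T\theta$ differ by $\varepsilon/\lambda$. □

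## 3. Asymptotic normality in every dimension

Let $K_n^*$ be the empirical distribution of an ordinary bootstrap sample.

**THEOREM 3.1.** *Under* (F) *and* (G), *expansion* (1.3) *holds, and $\sqrt n(\widehat\theta_n-\theta)\to_d N(0,(v_{jk}))$ with $v_{jk}$ given by* (1.4). *Furthermore,*

$$T(K_n^*)-T(K_n)=\int\mathrm{IF}\,d(K_n^*-K_n)+o_p(n^{-1/2}),$$

*so the bootstrap estimates this limit law consistently.*

PROOF. We use the Donsker theorem for VC classes. It gives $\|K_n-K\|=O_p(n^{-1/2})$ and, for any $\eta_n\to0$,

$$\sup_{B\in\mathcal C,\ K(B\triangle B_0)\le\eta_n}\big|(K_n-K)(B)-(K_n-K)(B_0)\big|=o_p(n^{-1/2}). \tag{3.1}$$

Both statements also hold for $K_n^*-K_n$ [Giné and Zinn (1990); van der Vaart and Wellner (1996), Sections 2.6 and 3.6].

Theorem 2.1 now gives $\lambda\{T(K')-\mathbf a^T\theta\}=(K'-K)(B_0)+o_p(n^{-1/2})$, both for $K'=K_n$ and for $K'=K_n^*$. Since $1_{B_0}-\frac12=\lambda\,\mathrm{IF}$ almost surely, the two expansions follow. Formula (1.4) comes from the identity $E[\operatorname{sgn}(\mathbf s^T\omega)\operatorname{sgn}(\mathbf t^T\omega)]=(2/\pi)\arcsin(\mathbf s^T\mathbf t)$ for unit vectors $\mathbf s,\mathbf t$. □

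Now consider the model with an intercept,

$$y_i=\alpha+\theta^T\mathbf x_i+e_i, \tag{3.2}$$

where the carriers have an unknown center $\mu$. In (1.3) we then read $\tilde x=(\mathbf x-\mu)^T\mathbf u^0$ and $e=y-\alpha-\theta^T\mathbf x$.

**THEOREM 3.2.** *In* (3.2), *let $\mathbf x-\mu$ satisfy* (G), *and let $e$ satisfy* (F) *and have median* 0. *Suppose that $(\mathbf x-\mu,e)$ has a density $k$ with integrable weak gradient. Let $(\widehat\mu,\widehat\nu)$ be any $\sqrt n$-consistent estimator of $(\mu,\alpha+\theta^T\mu)$. Then* (1.3) *holds for $T$ applied to the centered data $(\mathbf x_i-\widehat\mu,\ y_i-\widehat\nu)$.*

For symmetric errors, one may center at the coordinatewise sample medians.

PROOF. By equivariance, take $\theta=0$, $\mu=0$ and $\alpha=0$. The centered data have empirical distribution $K'(B)=K_n(B+\mathbf s_n)$, where $\mathbf s_n=O_p(n^{-1/2})$. Uniformly in $B\in\mathcal C$,

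$$(K'-K)(B)=(K_n-K)(B+\mathbf s_n)+\mathbf s_n^T\int_B\nabla k+o_p(n^{-1/2}).$$

If a translation $\mathbf s$ shifts $\tilde x$ by $s'$ and $y$ by $s''$, then

$$K(B_0+\mathbf s)-\tfrac12=2\{P(\tilde x>s')-\tfrac12\}\{P(e>s'')-\tfrac12\}=o(|\mathbf s|).$$

Thus $\int_{B_0}\nabla k=0$, and $\int_B\nabla k\to0$ uniformly on $\mathcal B_\eta$ as $\eta\to0$. The result follows from (2.2) and (3.1). □

## 4. Asymptotic normality of the repeated median plane

Let $\mathbf x\in\mathbb R^2$ in (3.2). In this section $T_n$ is Siegel's estimate of $\mathbf a^T\theta$, formed by three nested medians over the planes through three uncentered observations. We assume:

(S) The vector $\Sigma^{-1/2}(\mathbf x-\mu)$ has density $g_0(|\cdot|^2)$, and $f(e)=f_0(e^2)$. Both $g_0$ and $f_0$ are positive, nonincreasing and continuously differentiable on $[0,\infty)$. The ratios $g_0(t+1)/g_0(t)$ and $f_0(t+1)/f_0(t)$ are bounded away from 0. All moments of $\mathbf x$ and $e$ are finite.

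This includes Gaussian data and finite scale mixtures of normals.

**THEOREM 4.1.** *Under* (S), *the repeated median plane satisfies* (1.3). *Its two slopes are therefore jointly asymptotically normal, with covariances* (1.4).

After an affine change of coordinates, $\mathbf z=(w,x,y)$ has distribution $K$ with density $k(\mathbf z)=g_0(w^2+x^2)f_0(y^2)$. We estimate the coefficient of $x$, whose true value is 0.

Two points $\mathbf z_1,\mathbf z_2$ determine lines $u(w)=u_0+u_1w$ and $v(w)=v_0+v_1w$ with $u(w_i)=x_i$ and $v(w_i)=y_i$. The plane through these points and $\mathbf z$ has $x$-coefficient $\{y-v(w)\}/\{x-u(w)\}$. Let $B(u,v)$ be the set of $\mathbf z$ for which this is positive, and put

$$m(\mathbf z_1,\mathbf z_2)=m(u,v)=2K(B(u,v))-1,\qquad \Pi_\tau(\mathbf z_1)=K\{\mathbf z_2;\ m(\mathbf z_1,\mathbf z_2)>\tau\}.$$

Write $|u|=|u_0|+|u_1|$, and $\langle s\rangle=\min(1,|s|)$ for a number or a line $s$. Let

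$$N(\mathbf z)=1+|w|+|x|+|y|,\qquad \Lambda(\mathbf z)=N^6\left\{\frac{g_0(0)f_0(0)}{g_0(x^2)f_0(y^2)}\right\}^{1/2}.$$

We shall move points by the volume-preserving maps

$$S_s(w,x,y)=(w,\ x\cosh s+y\sinh s,\ y\cosh s+x\sinh s).$$

They act on pairs $(u,v)$ by the same formula. By unimodality and the moment condition, $(1+|y|)\partial_xk$ and $(1+|x|)\partial_yk$ are integrable. So $S_s$ changes $K$ by $O(s)$ in total variation, and so does a translation of $(x,y)$ of length $s$.

The plan is to dominate the sampling error of the innermost median by a small movement $S_s$. What remains is a question about $\Pi_\tau$, answered in Appendix B.

Let $\varepsilon=n^{-1/2}$ and $\xi_n=\varepsilon\sum_i\mathrm{IF}(\mathbf z_i)$. Fix $t\in\mathbb R$ and $\kappa>0$, and put $\tau=\lambda\kappa\varepsilon/2$. The sheared observations $\bar{\mathbf z}_i=(w_i,x_i,y_i-t\varepsilon x_i)$ have repeated median $T_n-t\varepsilon$. Their law $\bar K$ is within $O(\varepsilon)$ of $K$ in total variation.

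Given $\delta,L>0$, call a pair of points *admissible* if

$$m(u,v)>-L\varepsilon,\quad\text{and moreover}\quad m(u,v)>\tau\ \text{ if }\ |u|+|v|\le\delta.$$

Say that the index $i$ *votes* if $(\bar{\mathbf z}_i,\bar{\mathbf z}_j)$ is admissible for at least half of the $j\ne i$.

**LEMMA 4.1.** *For each $\gamma>0$ there are $\delta$ and $L$ such that, for large $n$ and outside an event of probability $\gamma$, the inequalities $\xi_n<t-\kappa$ and $\sqrt n\,T_n>t$ imply that at least $n/2$ indices vote.*

PROOF. Let $\bar K_n$ be the empirical distribution of the $\bar{\mathbf z}_i$. By the VC property, $(\bar K_n-K)(B(u,v))=O_p(\varepsilon)$ uniformly in $(u,v)$. By dominated convergence,

$$(\bar K-K)(B(u,v))=-E\Big[\operatorname{sgn}(X-u(W))\int_0^{t\varepsilon X}f(v(W)+r)\,dr\Big]=-t\varepsilon\{\lambda+o(1)\}$$

as $(u,v,\varepsilon)\to0$. Combine this with (3.1) and the identity $(K_n-K)(B_0)=\lambda\varepsilon\xi_n$. For small $\delta$ and large $L$, outside an event of probability $\gamma$, the inequality $\xi_n<t-\kappa$ then implies

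$$2\bar K_n(B(u,v))-1\le\begin{cases}m(u,v)+(L-1)\varepsilon&\text{for all }u,v,\\ m(u,v)-2\tau&\text{if }|u|+|v|\le\delta.\end{cases}$$

If the innermost median of a pair is positive, the left side is at least $-2/n$, so the pair is admissible. A positive repeated median therefore requires at least $n/2$ votes. □

From now on, constants may depend on $t,\kappa,\delta$ and $L$. Let $\pi(\mathbf z_1)$ be the $\bar K$-probability that $\mathbf z_2$ forms an admissible pair with $\mathbf z_1$.

**LEMMA 4.2.** *There is a $C_0\ge1$ such that, for large $n$ and $C_0\varepsilon\Lambda(\mathbf z_1)\le s\le N(\mathbf z_1)^{-2}$,*

$$\pi(\mathbf z_1)\le\Pi_\tau(S_s\mathbf z_1)+Cs.$$

PROOF. By the total variation bounds, it suffices to show that every admissible pair has $m(S_s\mathbf z_1,S_s\mathbf z_2)>\tau$. Suppose this fails for some pair.

By Theorem A.1, $r\mapsto m(S_r\mathbf z_1,S_r\mathbf z_2)$ is nondecreasing, so it stays in $(-L\varepsilon,\tau]$ for $0\le r\le s$. Admissibility then forces $|u|+|v|>\delta$ at $r=0$, and hence $|u|+|v|>\delta/3$ throughout. Since $s\le N^{-2}$, the numbers $x_1^2$ and $y_1^2$ change by $O(1)$, and (S) gives $\Lambda(S_r\mathbf z_1)\le C\Lambda(\mathbf z_1)$.

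By Theorem A.1 again, $m$ increases by at least $cs/\Lambda(\mathbf z_1)\ge cC_0\varepsilon$. This exceeds $L\varepsilon+\tau$ if $C_0$ is large, a contradiction. □

Let $\chi(\mathbf z)$ be the probability that index 1 votes, given $\bar{\mathbf z}_1=\mathbf z$. By Hoeffding's inequality,

$$\chi\le\exp\{-2(n-1)(\tfrac12-\pi)_+^2\}. \tag{4.1}$$

**LEMMA 4.3.** *There are nonrandom sets $A=A_n$ such that, for large $n$,*

$$\bar K(A)\ge\tfrac12+c\varepsilon\log\log n,\qquad \int_A\chi\,d\bar K\le C\varepsilon.$$

PROOF. It suffices to prove this with $K$ in place of $\bar K$. Let $c_0$ and $D_\tau$ be as in Theorem B.1. Put $s_0=C_0\varepsilon\max_{[-1,1]^3}\Lambda$, and let $A=A'\cup A''$, where

$$A'=S_{s_0}^{-1}D_\tau,\qquad A''=\{xy<0\}.$$

The set $A'$ lies in $[-1,1]^3$ and has volume at least $c\varepsilon\log\log n$. Points of $A'\cap A''$ have $\min(|x|,|y|)\le s_0$, so this intersection has volume $O(\varepsilon)$. This proves the first claim.

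On $A'$, Lemma 4.2 and Theorem B.1(iii) give $\pi\le\frac12-c\varepsilon\log n$. Hence $\chi\le\varepsilon$ there.

On $A''$, put $h=\langle x\rangle\langle y\rangle$ and $s=C_0\varepsilon\Lambda$. Suppose that $h$ exceeds a large multiple of $\varepsilon N^2\Lambda$. Then $s\le N^{-2}$, and $S_s$ moves $x$ and $y$ by at most $h/2$. Lemma 4.2 and Theorem B.1(i) give $\pi\le\frac12-chN^{-2}$. By (4.1), almost everywhere on $A''$,

$$\chi\le\min\{1,\ (C\varepsilon N^2\Lambda/h)^2\}. \tag{4.2}$$

We have $N^2\Lambda k\le CN^8\sqrt k$. By the Cauchy–Schwarz inequality and the moment condition, $N^8\sqrt k$ is integrable over $\mathbb R^3$ and over each of the planes $x=0$ and $y=0$. The region $|x|,|y|>c_0/2$ therefore contributes $O(\varepsilon)$ to $\int\chi\,dK$. Where $|y|\le c_0/2<|x|$, integrating (4.2) against $k$ over $y$ gives at most $C\varepsilon(N^2\Lambda k)(w,x,0)$. This region also contributes $O(\varepsilon)$, and so does the one with $x$ and $y$ interchanged.

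There remains the region $|x|,|y|\le c_0/2$. Here $k\le Cg_0(w^2)$ and $N^2\Lambda\le CJ$, where $J=(1+|w|)^8$. We distinguish three cases.

(a) If $\min(|x|,|y|)>\tau^{1/4}/2$, then (4.2) integrates to $O(\varepsilon^{3/2})$.

(b) If $J>(\log n)^{1/2}$, the integral of (4.2) over $x$ and $y$ is at most $C\varepsilon J\log n\le C\varepsilon J^3$. This contributes $O(\varepsilon)$.

(c) In the remaining case, $s\le C\varepsilon J\le C\varepsilon(\log n)^{1/2}$. The points with $\min(|x|,|y|)\le s$ have probability $O(\varepsilon)$. At the others, $S_s\mathbf z$ satisfies the conditions of Theorem B.1(ii). Lemma 4.2 then gives $\pi\le\frac12-c\varepsilon\log n$, and so $\chi\le\varepsilon$. □

PROOF OF THEOREM 4.1. By Lemma 4.3, at most $n/2-c\sqrt n\log\log n+O_p(\sqrt n)$ of the $\bar{\mathbf z}_i$ lie outside $A$. By Markov's inequality, only $O_p(\sqrt n)$ of those inside $A$ vote. So fewer than $n/2$ indices vote, with probability tending to 1. Lemma 4.1 now gives

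$$P(\sqrt n\,T_n>t,\ \xi_n<t-\kappa)\to0$$

for all $t$ and all $\kappa>0$. Changing the sign of $y$ gives the mirror statement. Since $\xi_n$ is tight, letting $t$ run through a finite grid shows that $\sqrt n\,T_n-\xi_n\to_p0$, as in Ghosh (1971). □

## 5. Weaker assumptions on the distributions

HRC require no symmetry of either the errors or the carrier. This generality is lost as soon as a second carrier is added.

**THEOREM 5.1.** *Let $W,Z,Z',Z''$ be independent standard normal variables. In* (3.2), *take*

$$\mathbf x=(W,\ W^2+\eta Z'),\qquad e=\exp(MZ)+\eta Z''.$$

*For all large $M$, and then for all small enough $\eta\ge0$, the repeated median plane satisfies $\liminf_n(\widehat\theta_{n,2}-\theta_2)>0$ almost surely.*

Adding a constant to $e$ does not affect the slopes. The case $\eta=0$ is quadratic regression with lognormal errors. For $\eta>0$, all densities are smooth and positive.

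PROOF. Say that an event $E$ concerning three observations *has margin* $\gamma$ if

$$P_{\mathbf z_1}\Big[P_{\mathbf z_2}\big\{P_{\mathbf z_3}(E)>\tfrac12+\gamma\big\}>\tfrac12+\gamma\Big]>\tfrac12+\gamma.$$

Let $E$ be the event that the observation with the largest $Z$ does not have the middle value of $W$. We first show that $E$ has margin 0.

Transform $(W,Z)$ monotonically to a uniform point $(s,r)$ of the unit square, and call $r$ its height. Two points cut the $s$-axis into three intervals. Let $d$ be the length of the inner interval, $d'$ the length of the outer interval adjacent to the higher point, and $r$ the larger height. Then $P_{\mathbf z_3}(E^c)=rd'+(1-r)d$. For $s_1<\frac12$, this is less than $\frac12$ in each of three disjoint cases:

(a) $\frac12<s_2<s_1+\frac12$, which has probability $s_1$;

(b) $s_2<\frac12$ and the left point is the higher one, which has probability $s_1(1-r_1)+(\frac12-s_1)r_1\ge\min(s_1,\frac12-s_1)$;

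(c) $s_2>\max(\frac34,s_1+\frac12)$ and $r_2>\max(\frac34,r_1)$.

The total probability exceeds $\frac12$ if $\frac14\le s_1<\frac12$ and $r_1<1$. It is at least $2s_1+\frac1{16}>\frac12$ if $\frac7{32}<s_1<\frac14$ and $r_1<\frac34$. These first points and their mirror images under $s\mapsto1-s$ have probability greater than $\frac12$. Thus $E$ has margin 0, and by monotone convergence it has margin $2\gamma$ for some $\gamma>0$.

The error of the exact fit for $\theta_2$ is $[e]/[x_2]$, where brackets denote second divided differences with respect to $W$. The weights of these differences have signs $+,-,+$, and $[W^2]=1$. Hence $P(E,\ [\exp(MZ)]\le0)\to0$ as $M\to\infty$.

For large $M$, and then small $\eta$ and $t>0$, the event $E'=\{[e]/[x_2]>t\}$ therefore satisfies $P(E\setminus E')<\gamma^3$. Two applications of Markov's inequality show that $E'$ has margin $\gamma$. Apply Hoeffding's inequality at each of the three levels, with a union bound over the $O(n^2)$ choices of fixed indices. By the Borel–Cantelli lemma, $\widehat\theta_{n,2}-\theta_2\ge t$ eventually, almost surely. □

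Two cases with symmetric errors remain open. One is Siegel's uncentered estimator with an intercept and three or more carriers, for which we have no analogue of Theorem B.1(i). The other is that of nonelliptical carriers. We conjecture that (1.3) holds in both under suitable regularity conditions, with $\tilde x_j$ the residual from the population $L_1$ regression of the $j$th carrier on the others.

## APPENDIX A

Here we study the function $m$ of Section 4. Let $q$ be the density of $W$. Given $W=w$, the variables $X$ and $Y$ are independent, with densities $g_w$ and $f_w=f$.

The functions $q(w)$, $g_w(x)$ and $f_w(y)$ are positive, continuous and even in each variable. Both $g_w$ and $f_w$ are nonincreasing on $[0,\infty)$, and $q(w)\{1+g_w(0)\}\{1+f_w(0)\}$ has finite moments. These properties are symmetric in $x$ and $y$, which may therefore be interchanged in both appendices.

With $\phi_w(s)=2\int_0^sg_w$ and $\psi_w(s)=2\int_0^sf_w$, we have

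$$m(u,v)=\int\phi_w(u(w))\,\psi_w(v(w))\,q(w)\,dw.$$

So $m$ is odd in each argument and continuously differentiable, and

$$|\nabla_um|\le C\langle v\rangle,\qquad |\nabla_vm|\le C\langle u\rangle. \tag{A.1}$$

**LEMMA A.1.** (i) *If $u_0v_0$ and $u_1v_1$ have the same nonzero sign, then $m$ has that sign.*

(ii) *If $u_0u_1v_0v_1<0$, then $\partial m/\partial v_j$ has the sign of $u_j$, for $j=0,1$.*

PROOF. For $w>0$, write $\phi_\pm=\phi_w(u(\pm w))$, $\psi_\pm=\psi_w(v(\pm w))$ and $f_\pm=f_w(v(\pm w))$. In the identity

$$2(\phi_+\psi_++\phi_-\psi_-)=(\phi_++\phi_-)(\psi_++\psi_-)+(\phi_+-\phi_-)(\psi_+-\psi_-),$$

the four factors on the right have the signs of $u_0,v_0,u_1,v_1$. This proves (i).

For (ii), change the signs of $u$ and $w$ if necessary so that $u_0,u_1>0$. Then $v_0v_1<0$, so $f_+\ge f_->0$, and also $\phi_+>|\phi_-|$. Hence both derivatives

$$\frac{\partial m}{\partial v_j}=2\int_0^\infty w^j\{\phi_+f_++(-1)^j\phi_-f_-\}\,q(w)\,dw$$

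are positive. □

**THEOREM A.1.** *The derivative $\Gamma(u,v)$ of $m(S_s(u,v))$ at $s=0$ is nonnegative. If $u(w_1)=x_1$, $v(w_1)=y_1$ and $|m(u,v)|\le\frac12$, then*

$$\Gamma(u,v)\ge c\,\{\langle u\rangle^2+\langle v\rangle^2\}/\Lambda(\mathbf z_1).$$

PROOF. We have $\Gamma=\Gamma_1+\Gamma_2$, where

$$\Gamma_1=2\int u\,\phi_w(u)f_w(v)\,q\,dw,\qquad \Gamma_2=2\int v\,\psi_w(v)g_w(u)\,q\,dw.$$

Both integrands are nonnegative. For bounded $w$, both $s\phi_w(s)$ and $s\psi_w(s)$ are at least $c|s|\langle s\rangle$.

Write $N=N(\mathbf z_1)$, and fix $R_0\ge1$ with $K([-R_0,R_0]^3)>\frac78$. Call a line *central* if its graph meets $[-R_0,R_0]^2$. The condition $|m|\le\frac12$ has two consequences.

First, at least one of $u$ and $v$ is central. Otherwise $\{x-u(w)\}\{y-v(w)\}$ would have constant sign on the cube.

Second, $\min(|u_1|,|v_1|)\le C_1N$ for a suitable $C_1\ge2R_0$. Otherwise that sign would be constant on the part of the cube outside a slab $|w-w_1|\le d$ of probability at most $\frac18$. It follows that $\min(|u|,|v|)\le CN^2$.

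If $v$ is central, then $|v(w)|\le R_0+1$ on a subinterval of $[-R_0,R_0]$ of length $(1+|v|)^{-1}$. On at least a quarter of this interval, $|u(w)|\ge c|u|/(1+|v|)$. If $u$ is not central, then $|u(w)|>1$ on all of it. Thus, for central $v$,

$$\Gamma_1\ge\frac{c\langle u\rangle^2}{(1+|v|)^3},\qquad\text{and}\qquad\Gamma_1\ge\frac c{1+|v|}\ \text{ if $u$ is not central}. \tag{A.2}$$

Suppose both lines are central, with $|v|\le|u|$, say. Then $|v|\le CN^2$, and (A.2) gives $\Gamma\ge c\langle u\rangle^2N^{-6}$, as required.

Suppose next that only $v$, say, is central. If $|v_1|\le C_1N^2$, then (A.2) gives $\Gamma\ge cN^{-3}$. Otherwise $|u_1|\le C_1N$, and centrality of $v$ gives $|w_1|\le R_0+1$. Hence $\Gamma_1\ge c/|v_1|$.

In this last case, consider the two intervals where $N^{-2}\le|w-w_1|\le2N^{-2}$. On both we have $u(w)^2\le x_1^2+C$, and on one of them $|v(w)|\ge|v_1|N^{-2}\ge1$. By (S), $\Gamma_2\ge cg_0(x_1^2)|v_1|N^{-4}$. Therefore

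$$\Gamma\ge(\Gamma_1\Gamma_2)^{1/2}\ge c\,g_0(x_1^2)^{1/2}N^{-2}\ge c/\Lambda(\mathbf z_1).$$

If only $u$ is central, the same argument applies with $f_0(y_1^2)$ in place of $g_0(x_1^2)$. □

## APPENDIX B

Part (i) of the next theorem determines the sign of the population medians without computing them. Parts (ii) and (iii) take the place of the logarithmic bound in Lemma 2.3.

**THEOREM B.1.** *There are constants $c,c_1>0$ and $0<c_0\le\frac12$ such that the following statements hold for $w_1\ne0$ and all small $\tau>0$.*

(i) *If $x_1y_1\le0$, then $\Pi_0(\mathbf z_1)\le\frac12-c\langle x_1\rangle\langle y_1\rangle/(1+|w_1|)^2$.*

(ii) *If $x_1y_1\le0$, $\max(|x_1|,|y_1|)\le c_0$ and $\min(|x_1|,|y_1|)\le\tau^{1/4}$, then*

$$\Pi_\tau(\mathbf z_1)\le\tfrac12-c\tau\log(1/\tau). \tag{B.1}$$

(iii) *The bound* (B.1) *also holds on*

$$D_\tau=\big\{0<|w_1|\le1,\ \ (\log(1/\tau))^{-1/3}\le x_1\le c_0,\ \ 0<x_1y_1\le c_1\tau\big\}.$$

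PROOF. (i) If $x_1y_1=0$, then $m$ is symmetrically distributed. Otherwise, by changing signs, it suffices to prove the corresponding lower bound on $P(m>0)$ when $x_1,y_1>0$.

Condition on $w_2\ne w_1$. Let $\rho_-<\rho_+$ be the numbers $1$ and $w_2/w_1$ in increasing order. Put

$$x_\pm=\rho_\pm x_1,\quad y_\pm=\rho_\pm y_1,\quad I=(x_-,x_+),\quad I'=(y_-,y_+).$$

The coefficients of $u$ are, in some order, $d_-(x_2-x_-)$ and $d_+(x_2-x_+)$, with nonzero constants $d_\pm$. Those of $v$ are $d_-(y_2-y_-)$ and $d_+(y_2-y_+)$, in the same order.

Let $\rho^*=\max(\rho_-,0)$ and $(x^*,y^*)=\rho^*(x_1,y_1)$. We compare the sign of $m$ with that of

$$m^*=(x_2-x^*)(y_2-y^*),$$

ignoring null sets. By Lemma A.1(i), $m>0$ on $I\times I'$, and the two signs agree when $x_2\notin I$ and $y_2\notin I'$.

Now fix $x_2\in I$, and write $m=G(y_2-y_-,\,y_2-y_+)$, regarding $m$ as a function of the two rescaled coefficients of $v$. The function $G$ is odd. By Lemma A.1(ii), on the positive quadrant it is strictly increasing in its first argument and strictly decreasing in its second. Therefore, if $y'>y_+$, $y''<y_-$ and $(y'+y'')/2\in[y_-,y_+]$, then

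$$m|_{y_2=y'}+m|_{y_2=y''}=G(y'-y_-,\,y'-y_+)-G(y_--y'',\,y_+-y'')>0. \tag{B.2}$$

Call $(x_2,y_2)$ *bad* if $m\le0<m^*$. At a bad point, exactly one of $x_2\in I$ and $y_2\in I'$ holds. If $x_2\in I$, reflect $y_2$ about $y^*$. The image has $m^*<0$. It also has $m>0$, either because it lies in $I\times I'$ or by (B.2).

This reflection does not decrease the density. That is clear if $\rho^*=0$. If $\rho^*>0$, then $x_2>x_-=x^*$, so $y_2>y^*>0$ and $|2y^*-y_2|\le y_2$.

If instead $y_2\in I'$, reflect $x_2$ about $x^*$, with the same conclusions. The two sets of images are disjoint. Indeed, bad points of the first kind satisfy $|y_2/y_1-\rho^*|>|x_2/x_1-\rho^*|$, those of the second kind satisfy the opposite inequality, and the reflections preserve both sides. It follows that

$$P(m>0\mid w_2)\ge P(m^*>0\mid w_2)=\tfrac12+\tfrac12\phi_{w_2}(x^*)\psi_{w_2}(y^*).$$

The last term is nonnegative. When $w_1w_2>0$ and $1\le|w_2|\le2$, we have $\rho^*\ge(1+|w_1|)^{-1}$, so the term is at least $c\langle x_1\rangle\langle y_1\rangle/(1+|w_1|)^2$. Integrating over $w_2$ proves (i).

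(ii) Assume that $|y_1|\le\tau^{1/4}$. Take $w_2$ with $w_1w_2<0$ and $1\le|w_2|\le2$, and let $l(w)=(w-w_1)/(w_2-w_1)$. Then $|l|\le1$, and

$$u=x_2l+x_1(1-l),\qquad v=y_2l+y_1(1-l).$$

Since $l(w)\ge1$ beyond $w_2$, we have $m(l,y_2l)\ge cy_2$ for $0<y_2\le1$. By (A.1), at $x_2=\pm1$,

$$|m(u,v)\mp m(l,y_2l)|\le C(|y_1|+|x_1|y_2).$$

Choose $c_0$ small, and let $\tau^{1/8}\le y_2\le1$. Then $m<0$ at $x_2=-1$ and $m>\tau$ at $x_2=1$. Also $|\partial m/\partial x_2|\le Cy_2$ by (A.1). So the set of $x_2\in[-1,1]$ with $0<m\le\tau$ has length at least $c\tau/y_2$. Integration over $y_2$ and $w_2$ gives $\Pi_0-\Pi_\tau\ge c\tau\log(1/\tau)$. Together with (i), this proves (B.1).

(iii) Put $s=y_1/x_1$, so that $s\le c_1\tau(\log(1/\tau))^{2/3}\le1$. For $0\le r\le1$, deform $(u,v)$ into the pair of lines through $(w_1,x_1,(1-r)y_1)$ whose slopes are obtained by applying $S_{rs}$ to $(u_1,v_1)$. Along this path,

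$$\frac{du}{dr}=s\{v-(1-r)y_1\},\qquad \frac{dv}{dr}=s(u-2x_1).$$

Whenever $|m|\le\frac12$, Theorem A.1 and (A.1) give

$$\frac{dm}{dr}\ge s\big\{c(\langle u\rangle^2+\langle v\rangle^2)-Cx_1(\langle u\rangle+\langle v\rangle)\big\}\ge-C'sx_1^2=-C'x_1y_1.$$

Take $c_1=1/(4C')$. Then $m>\tau$ at $r=0$ implies $m>\tau/2$ at $r=1$.

The deformation moves $\mathbf z_2$ by $S_s$, followed by a translation of $(x,y)$ of length $O(s)$. This changes its law by $O(s)$ in total variation. Hence

$$\Pi_\tau(\mathbf z_1)\le\Pi_{\tau/2}(w_1,x_1,0)+Cs.$$

Since $s=o(\tau\log(1/\tau))$, part (ii) gives (B.1). □
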